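\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lp}{L^{\mathrm{pert}}}
\newcommand{\Le}{L^{\mathrm{ent}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp Local-to-Global Bounds for\\ Randomized Large Neighborhood Search on 0/1 Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized large neighborhood search trains a combinatorial layer by re-optimizing a random subset of the variables of each target solution. We determine how much of the global problem such a step captures, for every feasible set $\cY\subseteq\{0,1\}^d$, when the free variables are chosen independently or exchangeably. Let $p$ be the smallest probability of freeing all the variables that change along an edge of $\conv(\cY)$. If each variable is free with probability $\alpha$, independently, and the longest edge has Hamming length $\ell$, then $p=\alpha^\ell$. We prove that one step of large neighborhood search closes at least a fraction $p$ of the optimality gap in expectation, and that the local perturbed Fenchel-Young loss lies between $p$ times the global loss and the global loss. Both constants are best possible for every $\cY$. For entropic regularization, the block pseudolikelihood loss is at least $e^{-\ell}p$ times the negative log-likelihood, at all scores and with no mixing assumption. Here an extra factor exponentially small in $\ell$ is unavoidable in the worst case. The dimension enters these bounds only through $p$ and $\ell$. We derive consequences for prediction error, for training with several local calls, and for the choice of free variables.
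\end{abstract}

\section{Introduction}

A combinatorial layer turns a vector of predicted scores into a feasible decision,
\begin{equation}\label{eq:layer}
\theta\longmapsto \hat y(\theta)\in\argmax_{x\in\cY}\ip{\theta}{x},\qquad \cY\subseteq\{0,1\}^d .
\end{equation}
Such layers are commonly fitted to target solutions with a Fenchel-Young loss \citep{blondel2020,berthet2020}. Each gradient of that loss requires solving a regularized problem over the whole of $\cY$.

\citet{rlns2026} proposed to replace the global solver by the local solver of large neighborhood search (LNS), which re-optimizes some variables and holds the others fixed. They showed that one iteration of their regularized LNS, started at the target (RLNS-1), gives an unbiased gradient of a \emph{local} Fenchel-Young loss. Their analysis does not bound the global loss in terms of the local one, so it leaves open whether a model that fits the local loss is a good model for \eqref{eq:layer}. They also ask how the free variables should be chosen.

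We answer the first question, and a worst-case version of the second, for \emph{admissible} selection schemes, meaning those that free variables independently or exchangeably. The answer involves two numbers. The \emph{edge length} $\ell$ is the largest number of variables that change along an edge of $\conv(\cY)$. The \emph{edge probability} $p$ is the smallest probability of freeing all the variables of an edge. Our contributions, summarized in Table~\ref{tab:overview}, are the following.
\begin{itemize}
\item In Section~\ref{sec:rate}, we prove that the worst-case expected progress of an LNS step is exactly $p$, for every $\cY$ and every admissible scheme. The classical augmentation argument gives $p/d$. For arbitrary correlated schemes, we show that this loss of a factor $d$ can nearly occur.
\item In Section~\ref{sec:design}, we show that uniformly random blocks of a given size are minimax optimal over feasible sets of a given edge length, up to a factor $1-1/e$, among adaptive algorithms that access $\cY$ only through local calls of at most that size.
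\item In Section~\ref{sec:pert}, we show that $p$ is also the exact constant relating the local and global perturbed losses under an admissible scheme.
\item In Section~\ref{sec:ent}, we prove for these schemes that the pseudolikelihood loss is at least $e^{-\ell}p$ times the negative log-likelihood. We also construct sets $\cY$ on which freezing a fraction of the variables that is exponentially small in $\ell$ shrinks the entropic loss by an exponential factor, while the perturbed loss barely changes.
\item In Sections~\ref{sec:pred} and~\ref{sec:K}, we deduce bounds on the Hamming error of \eqref{eq:layer} and on the bias of gradients computed from $K$ local calls that share one perturbation. In the perturbed case, these bounds assume independent, centered noise coordinates with bounded densities.
\end{itemize}
The bounds are informative when edges are short, as for matroids and for integer programs with few constraints and small coefficients (Section~\ref{sec:examples}). When $p$ is small, our results show that no better guarantee holds uniformly over scores and targets. Notation and proofs are collected in the appendix.

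\begin{table}[t]
\centering
\caption{Guaranteed ratio of the local to the global quantity under an admissible scheme, over all scores and targets. If variables are freed independently with probability $\alpha$, then $p=\alpha^\ell$.}
\label{tab:overview}
\smallskip
\begin{tabular}{llll}
\toprule
Quantity & Local oracle & Ratio & Sharpness\\
\midrule
Gain of $K$ LNS steps & MAP & $1-(1-p)^K$ & exact for every $\cY$\\
Perturbed loss & MAP & $p$ & exact for every $\cY$\\
Entropic loss & Marginal & $e^{-\ell}p$ & a factor $e^{-\Omega(\ell)}$ is needed for some $\cY$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}

\paragraph{Large neighborhood search.}
Throughout, $\cY\subseteq\{0,1\}^d$ has at least two elements, and $D(x,y)$ is the set of coordinates on which $x$ and $y$ differ. For $y\in\cY$ and a set $F\subseteq[d]$ of free variables, define the neighborhood and its \emph{gain} by
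\[
\cY_F(y)=\{x\in\cY: D(x,y)\subseteq F\},\qquad g_F(\theta;y)=\max_{x\in\cY_F(y)}\ip{\theta}{x-y}.
\]
The optimality gap of $y$ is $g(\theta;y)=g_{[d]}(\theta;y)$. A \emph{scheme} $\nu$ assigns to each $y\in\cY$ a distribution $\nu_y$ of free sets. At $y^{(k)}$, LNS \citep{shaw1998} draws a new $F\sim\nu_{y^{(k)}}$ and moves to a maximizer $y^{(k+1)}$ of $\ip{\theta}{\cdot}$ on $\cY_F(y^{(k)})$. We call this maximization a local MAP call.

\paragraph{Global and local Fenchel-Young losses.}
Fix $\varepsilon,\gamma>0$ and an integrable random vector $Z\in\RR^d$, independent of the free sets. The perturbed and entropic local losses of \citet{rlns2026} are
\[
\Lp_\nu(\theta;y)=\EE_{Z,\,F\sim\nu_y}\,g_F(\theta+\varepsilon Z;y),\qquad
\Le_\nu(\theta;y)=\gamma\,\EE_{F\sim\nu_y}\log\sum_{x\in\cY_F(y)}e^{\ip{\theta}{x-y}/\gamma}.
\]
Their definition contains a convex conjugate evaluated at the point mass on $y$. Sending the scores of all other solutions to $-\infty$ shows that this term equals $-\varepsilon\EE\ip{Z}{y}$ and $0$ respectively, which gives the expressions above. Taking $F=[d]$ yields the global losses $\Lp$ and $\Le$. Up to the factor $\gamma$, $\Le$ is the negative log-likelihood of the Gibbs distribution, and $\Le_\nu$ is a block pseudolikelihood loss \citep{besag1975,lindsay1988}. All four losses are convex and nonnegative, and each local loss is at most its global counterpart.

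\paragraph{Exact neighborhoods and augmentation.}
Local optimality implies global optimality for all linear objectives precisely when the neighborhood of each solution contains its neighbors on the polytope \citep{savage1976}. The usual quantitative argument writes the path to the optimum as a combination of elementary moves and keeps the best one. It closes a fraction of order $1/d$ of the gap \citep[see, e.g.,][]{deloera2015}. A large neighborhood contains many such moves, but they may conflict, so their gains cannot simply be added.

\paragraph{Local objectives in structured prediction.}
\citet{sontag2010} and \citet{samdani2012} give conditions under which local margin constraints suffice on separable data. \citet{bertasius2017} connect local perturb-and-MAP models to composite likelihood, and \citet{defresne2025} interpret pseudolikelihood as a Fenchel-Young loss. The closest quantitative comparisons go through functional inequalities. \citet{koehler2023} relate pseudolikelihood to likelihood by approximate tensorization of entropy. Entropy contraction bounds that hold at all scores are known for matroid bases \citep{cryan2021} and for fractionally log-concave measures \citep{alimohammadi2021,anari2022}. Where they apply, those results also control excess risk and mixing, and can give better constants. Our comparison of loss values holds on every 0/1 polytope and uses only its edges.

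\section{Randomized LNS}

\subsection{Selection schemes and edges}

Two solutions form an \emph{edge} if they are the only maximizers over $\cY$ of some linear function.

\begin{definition}[Edge length and edge probability]
With $(y,x)$ ranging over ordered pairs that form an edge, let
\[
\ell=\max_{(y,x)}|D(x,y)|,\qquad p=p(\nu)=\min_{(y,x)}\PP_{F\sim\nu_y}\big(D(x,y)\subseteq F\big).
\]
\end{definition}

\begin{definition}[Admissible schemes]
A \emph{product} scheme frees each variable $i$ independently, with a probability $\alpha_i(y_i)\in(0,1]$ that may depend on its current value. An \emph{exchangeable} scheme draws $F$ from a fixed distribution that is invariant under permutations of $[d]$. A scheme of either kind is \emph{admissible}.
\end{definition}

The product scheme with all probabilities equal to $\alpha$ is called \emph{$\alpha$-uniform} and has $p=\alpha^\ell$. A uniformly random block of $b$ variables has $p=\binom b\ell/\binom d\ell$. Random destroy-and-repair, which releases each chosen element with probability $\alpha$ and allows any element to enter, is the product scheme with $\alpha_i(1)=\alpha$ and $\alpha_i(0)=1$.

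\subsection{The exact rate}\label{sec:rate}

\begin{theorem}[Rate of randomized LNS]\label{thm:rate}
Let $\nu$ be admissible. For all $\theta\in\RR^d$ and $y\in\cY$,
\begin{equation}\label{eq:law}
\EE_{F\sim\nu_y}\,g_F(\theta;y)\ \ge\ p\,g(\theta;y).
\end{equation}
Hence LNS started at $y$ satisfies $\EE\,g(\theta;y^{(K)})\le(1-p)^K g(\theta;y)$. For every $\cY$ and every admissible $\nu$, there are $\theta$ and $y$ with $g(\theta;y)>0$ for which both inequalities are equalities, for all $K$.
\end{theorem}

The proof, in Appendix~\ref{app:rate}, works backward from the optimum. We freeze variables one at a time and charge each loss in value to the edges leaving the current optimizer. The edges are chosen anew after each freeze, so they never need to be compatible with one another.

The restriction on the scheme cannot be dropped, even when $\ell=2$.

\begin{proposition}[Correlated schemes]\label{prop:general}
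Every scheme satisfies $\EE\,g_F(\theta;y)\ge(p/d)\,g(\theta;y)$. For each fixed integer $s\ge2$ and arbitrarily large $d$, there are a set $\cY$ of matroid bases, a scheme that does not depend on the current solution, and $\theta,y$ such that
\[
0<\EE\,g_F(\theta;y)\le O\big(d^{\,1/s-1}\big)\,p\,g(\theta;y).
\]
\end{proposition}

The proof is in Appendix~\ref{app:general}.

\subsection{Choosing the free variables}\label{sec:design}

By Theorem~\ref{thm:rate}, the product scheme with the best worst-case rate on a given $\cY$ solves a convex program. For value-independent probabilities and an expected budget of $b$ free variables, the program is
\[
\max_{\alpha\in(0,1]^d}\ \min_{\text{edges }(y,x)}\ \sum_{i\in D(x,y)}\log\alpha_i\qquad\text{s.t.}\quad\sum_i\alpha_i\le b .
\]
When only the edge length is known, uniformly random blocks are nearly optimal.

\begin{proposition}[Minimax optimality]\label{prop:minimax}
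Let $1\le\ell\le b\le d$ and $p_b=\binom b\ell/\binom d\ell$. Consider a randomized algorithm that is given $\theta$ and $y$ and accesses $\cY$ only through $K$ local MAP calls. Each call is centered at $y$ or at an earlier answer, and uses adaptively chosen scores and at most $b$ free variables. The output is $y$ or one of the answers. On some instance of edge length $\ell$ with positive gap, the algorithm closes an expected fraction at most $\min\{1,Kp_b\}$ of the gap. On every instance of edge length at most $\ell$, LNS with uniformly random blocks of size $b$ closes an expected fraction at least $(1-1/e)\min\{1,Kp_b\}$.
\end{proposition}

The proof is in Appendix~\ref{app:minimax}.

\section{Learning with Randomized Large Neighborhood Search}

\subsection{Perturbed RLNS-1 and the global loss}\label{sec:pert}

Inequality \eqref{eq:law} holds for each realization of the noise, so it passes directly to the perturbed loss.

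\begin{theorem}[Local and global perturbed losses]\label{thm:pert}
Let $\nu$ be admissible and $Z$ integrable. For all $\theta\in\RR^d$ and $y\in\cY$,
\[
p\,\Lp(\theta;y)\ \le\ \Lp_\nu(\theta;y)\ \le\ \Lp(\theta;y).
\]
For every choice of $\cY$, $\nu$, $\varepsilon$ and $Z$, the constant $p$ is the largest possible.
\end{theorem}

The proof is in Appendix~\ref{app:pert}. Since the bound is pointwise, it applies to any data distribution and any model class, including neural networks. If $p>0$, a model whose local risk is within $\delta$ of the best in its class has global risk at most $(\mathcal R^\star+\delta)/p$, where $\mathcal R^\star$ is the best global risk in the class.

\subsection{Entropic RLNS-1 and the likelihood}\label{sec:ent}

The entropic loss depends on the number of competing solutions as well as on their scores. It can be large even when the target is the unique optimum, in which case \eqref{eq:law} is vacuous at $\theta$. A comparison holds nevertheless.

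\begin{theorem}[Pseudolikelihood bounds the likelihood]\label{thm:ent}
Let $\nu$ be admissible. For all $\gamma>0$, $\theta\in\RR^d$ and $y\in\cY$,
\[
e^{-\ell}p\,\Le(\theta;y)\ \le\ \Le_\nu(\theta;y)\ \le\ \Le(\theta;y).
\]
For no $\cY$ can the constant on the left be replaced by one larger than $p$.
\end{theorem}

The proof is in Appendix~\ref{app:ent}. By duality, Theorem~\ref{thm:rate} moves a Gibbs sample into a random neighborhood of $y$ while scaling its mean displacement by a fixed factor. If the surviving coordinates were chosen independently of the sample, Shearer's inequality \citep{chung1986} would preserve a proportional share of the entropy. Here they depend on the sample, and we show that this costs at most one nat per surviving coordinate. Thinning the free set by a further factor $1/e$ recovers that nat, and accounts for $e^{-\ell}$.

Some factor of this kind is necessary.

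\begin{theorem}[Separation of the two regularizers]\label{thm:sep}
For every sufficiently large integer $\ell$ and every $\gamma>0$, there are a set $\cY$ of edge length at most $\ell$, scores $\theta$ and a target $y\in\cY$ such that
\[
\Le_\nu(\theta;y)\ \le\ e^{-\ell/100}\,\Le(\theta;y)
\]
for every $\alpha$-uniform scheme with $\alpha\le1-e^{-\ell/100}$.
\end{theorem}

The construction is in Appendix~\ref{app:sep}. At $\alpha=1-e^{-\ell/100}$, the local perturbed loss on the same $\cY$ is always at least $1-\ell e^{-\ell/100}$ times the global one. For $\ell$ and $\alpha$ as in Theorem~\ref{thm:sep}, the best entropic constant valid for all sets of edge length at most $\ell$ lies between $(\alpha/e)^\ell$ and $\min\{\alpha^\ell,e^{-\ell/100}\}\le(\alpha/e)^{\ell/101}$. It is therefore $(\alpha/e)^{\Theta(\ell)}$, whereas the perturbed constant is $\alpha^\ell$.

\subsection{Prediction error}\label{sec:pred}

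Call the noise \emph{$B$-regular} if its coordinates are independent, have mean zero, and have densities bounded by $B$. Standard Gaussian noise has $B=1/\sqrt{2\pi}$.

\begin{corollary}[Local losses control the global prediction]\label{cor:pred}
Let $\nu$ be admissible with $p>0$. For all $\theta$, all $y\in\cY$ and any maximizer $\hat y(\theta)$,
\[
\|\hat y(\theta)-y\|_1\le\frac{3\ell e^{\ell}}{\gamma p}\,\Le_\nu(\theta;y)
\qquad\text{and, for $B$-regular noise,}\qquad
\|\hat y(\theta)-y\|_1\le\frac{8\ell B}{\varepsilon p}\,\Lp_\nu(\theta;y).
\]
\end{corollary}

The proof is in Appendix~\ref{app:pred}.

\subsection{Training with $K$ local calls}\label{sec:K}

Define the \emph{fixed-noise estimator} $G_K$ as follows. Draw $Z$ once, run $K$ steps of LNS from the target $y$ with scores $\theta+\varepsilon Z$, and return $G_K=y^{(K)}-y$. For $K=1$, this is the RLNS-1 gradient. For $K\ge2$, it differs from the perturbed algorithm of \citet{rlns2026}, which redraws the noise at each step and can retain a bias as $K\to\infty$.

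\begin{theorem}[From local to global training]\label{thm:K}
Let $\nu$ be admissible with $p>0$, and let $K\ge1$.
\begin{enumerate}
\item[(i)] For $B$-regular noise and all $\theta,y$,
\[
\big\|\EE G_K-\nabla_\theta\Lp(\theta;y)\big\|_2^2\ \le\ \frac{2\ell B}{\varepsilon}\,(1-p)^K\,\Lp(\theta;y).
\]
\item[(ii)] Let $Z$ be integrable. Consider a linear model $\theta=Aw$, where $w$ lies in a compact convex set $\mathcal W$ of diameter $\Delta$, and the examples $(A,y)$ are i.i.d.\ with $\|A\|_{\mathrm{op}}\le R$. Put $\mathcal R(w)=\EE\,\Lp(Aw;y)$. Run $T$ steps of projected stochastic gradient descent with directions $A^\top G_K$, a new example at each step, and step size $\Delta/(R\sqrt{dT})$. The average $\bar w$ of the $T$ points at which directions are computed satisfies
\[
\EE\,\mathcal R(\bar w)\ \le\ \frac{\min_{w\in\mathcal W}\mathcal R(w)+\Delta R\sqrt{d/T}}{1-(1-p)^K}.
\]
\end{enumerate}
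\end{theorem}

The proof is in Appendix~\ref{app:K}. That a multiplicative guarantee for inference yields one for learning is a familiar principle \citep{finley2008}. Theorem~\ref{thm:rate} supplies such a guarantee for LNS, measured relative to the target.

\section{Examples}\label{sec:examples}

We consider the three problems used in the main experiments of \citet{rlns2026}.

\subsection{$\kappa$-hot vectors and matroids}

An edge of a matroid base polytope exchanges one element for another \citep{gelfand1987}, so $\ell=2$. Freeing each variable independently with probability $0.3$ therefore retains at least $9\%$ of the global perturbed loss, in any dimension. For rank $\kappa$ and a budget $b\le2\min\{\kappa,d-\kappa\}$, the product scheme that frees ones with probability $b/(2\kappa)$ and zeros with probability $b/(2(d-\kappa))$ has $p=b^2/(4\kappa(d-\kappa))$. When $\kappa\ll d$, this is much larger than the value $b^2/d^2$ of the uniform scheme with the same budget.

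\subsection{Few constraints and generalized assignment}

Let $\cY=\{x\in\{0,1\}^d:Mx\le c\}$, where $M$ has $m$ rows and integer entries of absolute value at most $W\ge1$. We use the following result of \citet{eisenbrand2018}. An integer kernel vector of such a matrix with $\ell_1$ norm above $(2mW+1)^m$ is a sum of two nonzero integer kernel vectors that are sign-compatible with it.

If $x,y\in\cY$ differ in more than $(2mW+1)^m$ coordinates, apply this to the matrix $[M\ I]$ and the vector $(x-y,M(y-x))$. Each summand changes some variable and defines a feasible move from $y$. The two resulting solutions differ from $x$ and $y$ and have the same midpoint, so $x$ and $y$ do not form an edge. Hence $\ell\le(2mW+1)^m$ for every $d$.

The same argument applies to generalized assignment with $m$ bins and integer weights in $[0,W]$. Use one column for each reassigned item, recording its effect on the bin loads. An edge then reassigns at most $(2mW+1)^m$ items, so $\ell\le2(2mW+1)^m$. This bound is numerically large, but it does not depend on the number of items.

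\subsection{Vehicle scheduling}

Consider $n$ simultaneous early tasks and $n$ simultaneous late tasks, where any late task may follow any early one. The schedules using $n$ vehicles form a face isomorphic to the assignment polytope. Two assignments that differ by one alternating cycle are adjacent \citep{balinski1974}, so $\ell\ge2n$ for $n\ge2$. By Theorem~\ref{thm:pert}, the worst-case ratio of the local to the global loss under an $\alpha$-uniform scheme is at most $\alpha^{2n}$.

\section*{Conclusion}

For product and exchangeable schemes on any 0/1 polytope, the least likely edge determines both the worst-case rate of LNS and the worst-case ratio between the local and global perturbed losses. Pseudolikelihood obeys the same comparison with an additional factor $e^{-\ell}$, and an exponential factor is sometimes necessary.

\paragraph{Future work.}
The exponents in Theorems~\ref{thm:ent} and~\ref{thm:sep} differ by a constant factor, and we do not know whether the base $e$ is optimal. We also do not know whether \eqref{eq:law} holds when whole groups of variables are freed independently.

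\paragraph{Limitations.}
For fixed $\ell$, improving moves can be found by enumeration with polynomially many feasibility tests. A family of NP-hard problems should therefore be expected to have growing $\ell$, and useful guarantees for it will need assumptions on the scores or the data. The bin-based and route-based schemes of \citet{rlns2026} are not admissible, and for them we prove only the bound $p/d$ of Proposition~\ref{prop:general}. Finally, we compare loss values and not excess risks. The single-step learning guarantees are strongest when the model class can fit the targets well, and they do not assert statistical efficiency.

\appendix

\section*{Notation}

\begin{itemize}
\item Logarithms are natural. We write $H$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information, and $a_+=\max\{a,0\}$.
\item Binary vectors are identified with their supports, so that $z\subseteq x$ and $|x|$ have their usual meaning for sets.
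\item When a solution $y$ is fixed, we may assume $y=0$ in statements about gains and entropic losses. To do so, replace $x_i$ by $1-x_i$ and $\theta_i$ by $-\theta_i$ wherever $y_i=1$. This preserves edges, the sets $D(\cdot,\cdot)$, the values $\ip{\theta}{x-y}$, admissibility and $p$.
\item The Gibbs variational principle states that $\log\sum_{x\in\mathcal Z}e^{\ip{\theta}{x}}\ge\ip{\theta}{\EE X}+H(X)$ for every random $X$ in a finite set $\mathcal Z$, with equality when $\PP(X=x)\propto e^{\ip{\theta}{x}}$.
\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rate} (Rate of randomized LNS)}\label{app:rate}

Assume $y=0$, fix $\theta$, and write $g_F=g_F(\theta;0)$.

\begin{lemma}[The gain is self-bounding]\label{lem:self}
Let $c\in[0,\infty)^d$ and $\Lambda\ge0$ satisfy $\ip{c}{x-z}\le\Lambda$ for every edge $\{z,x\}$ with $z\subset x$. Then, for all $F\subseteq[d]$,
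\[
\sum_{i\in F}c_i\,(g_F-g_{F\setminus\{i\}})\le\Lambda\,g_F .
\]
\end{lemma}

\begin{proof}
Let $x\in\cY$ with $x\subseteq F$ attain $g_F$. The terms with $i\notin x$ vanish, so we may assume $x\ne0$. The polytope $Q=\conv\{z\in\cY:z\subseteq x\}$ is a face of $\conv(\cY)$, and both $0$ and $x$ are vertices of $Q$. Let $z_1,\dots,z_n$ be the neighbors of $x$ in $Q$. Each $\{z_j,x\}$ is an edge of $\conv(\cY)$, and $u_j=x-z_j$ is a binary vector. By optimality of $x$, we have $\ip{\theta}{u_j}\ge0$.

A polytope lies in the cone spanned at any vertex by the edges leaving that vertex. Since $0\in Q$, there are $\lambda_j\ge0$ such that
\[
x=\sum_j\lambda_ju_j .
\]
Fix $i\in x$. Coordinate $i$ of this identity reads $\sum_{j:\,i\in u_j}\lambda_j=1$. Moreover, $z_j\subseteq F\setminus\{i\}$ whenever $i\in u_j$. A maximum is at least a weighted average, so
\[
g_{F\setminus\{i\}}\ge\sum_{j:\,i\in u_j}\lambda_j\ip{\theta}{z_j}=g_F-\sum_{j:\,i\in u_j}\lambda_j\ip{\theta}{u_j}.
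\]
Multiplying by $c_i$ and summing over $i\in x$ gives
\[
\sum_{i\in F}c_i\,(g_F-g_{F\setminus\{i\}})\le\sum_j\lambda_j\ip{\theta}{u_j}\ip{c}{u_j}\le\Lambda\sum_j\lambda_j\ip{\theta}{u_j}=\Lambda\,g_F.\qedhere
\]
\end{proof}

It remains to integrate this inequality. This step is standard for self-bounding functions \citep{feldman2017}; see also the sampling bound for fractionally subadditive functions of \citet{feige2009}.

\paragraph{Product schemes.}
Put $c_i=-\log\alpha_i(0)$. If $\{z,x\}$ is an edge with $z\subset x$, then $z$ vanishes on $D(x,z)$, so
\[
e^{-\ip{c}{x-z}}=\PP_{F\sim\nu_z}\big(D(x,z)\subseteq F\big)\ge p .
\]
Lemma~\ref{lem:self} therefore applies with $\Lambda=\log(1/p)$. For $t\in[0,1]$, let $F_t$ contain each $i$ independently with probability $e^{-tc_i}$, and put $\varphi(t)=\EE\,g_{F_t}$. This expectation is multilinear in the inclusion probabilities, so
\[
\varphi'(t)=-\sum_ic_ie^{-tc_i}\,\EE\big[g_{F_t\cup\{i\}}-g_{F_t\setminus\{i\}}\big]
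=-\EE\sum_{i\in F_t}c_i\,(g_{F_t}-g_{F_t\setminus\{i\}})\ge-\Lambda\varphi(t).
\]
Thus $\varphi(1)\ge e^{-\Lambda}\varphi(0)$, which is \eqref{eq:law}.

\paragraph{Exchangeable schemes.}
Let $\varphi_n$ be the average of $g_F$ over sets of size $n$. Averaging Lemma~\ref{lem:self} with $c=(1,\dots,1)$ and $\Lambda=\ell$ gives $n(\varphi_n-\varphi_{n-1})\le\ell\varphi_n$. For $b\ge\ell$, it follows that
\[
\varphi_b\ge\varphi_d\prod_{n=b+1}^d\frac{n-\ell}{n}=\varphi_d\,\binom b\ell\Big/\binom d\ell .
\]
The final bound also holds for $b<\ell$, where it is zero. Given its size, $F$ is uniform, and a longest edge is the least likely to be freed. Hence $p=\EE\binom{|F|}{\ell}/\binom d\ell$, and averaging over $b=|F|$ proves \eqref{eq:law}.

\paragraph{Iteration and equality.}
An LNS step satisfies $g(\theta;y^{(k+1)})=g(\theta;y^{(k)})-g_F(\theta;y^{(k)})$. Applying \eqref{eq:law} conditionally on $y^{(k)}$ gives the bound for $K$ steps.

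Let $(y,x)$ attain the minimum defining $p$, and let $\theta_0$ have $x$ and $y$ as its only maximizers. For small $\delta>0$, the scores $\theta=\theta_0+\delta(x-y)$ rank $x$ strictly first and $y$ strictly second. LNS then stays at $y$ until it frees $D(x,y)$, at which point it moves to $x$ and remains there. Both inequalities are equalities for this pair $(\theta,y)$. \qed

\subsection{Proof of Proposition~\ref{prop:general} (Correlated schemes)}\label{app:general}

\paragraph{Lower bound.}
Assume $y=0$ and $g(\theta;0)>0$, and let $x$ be optimal. Write $x=\sum_j\lambda_jz_j$, where the $z_j$ are the neighbors of $0$ in $\conv(\cY)$ and $\lambda_j\ge0$. Then $\sum_j\lambda_j\le\sum_j\lambda_j|z_j|=|x|\le d$. Some $z_j$ therefore has $\ip{\theta}{z_j}\ge g(\theta;0)/d$, and its variables are all free with probability at least $p$.

\paragraph{Construction.}
Let $n\ge4^s$ and $N=\binom ns$. Let $M$ be the $N\times N$ matrix indexed by $s$-subsets of $[n]$, with entry $1$ for disjoint subsets and $0$ otherwise. Its eigenvalues are $(-1)^i\binom{n-s-i}{s-i}$ for $0\le i\le s$ \citep{lovasz1979}, so it is invertible. Let $\cY$ be the set of column bases of $[I_N\ M]$, so that $d=2N$ and $\ell=2$. Let $y$ be the basis $I_N$, and let $\theta$ equal $0$ on the columns of $I_N$ and $1$ on those of $M$. Then $g(\theta;y)=N$.

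Identify the columns of $I_N$ with the rows of $M$. Replacing some columns of $I_N$ by equally many columns of $M$ gives a basis exactly when the corresponding square submatrix of $M$ is nonsingular. Hence $g_F(\theta;y)$ is the rank of the submatrix of free rows and free columns. Use each of the following free sets with probability $1/4$:
\begin{itemize}
\item all rows and no column;
\item all columns and no row;
\item the rows and columns whose index contains a uniformly random $u\in[n]$;
\item the rows whose index lies in a uniformly random $U\subseteq[n]$, and the columns whose index lies in $[n]\setminus U$.
\end{itemize}
The rank is $0$ in the first three cases and at most $1$ in the last, so $0<\EE\,g_F\le1/4$. Every pair of variables is freed with probability at least $\frac14\min\{1/n,4^{-s}\}=1/(4n)$. Consequently $\EE\,g_F\le(n/N)\,p\,g(\theta;y)$, and $n/N=O(d^{1/s-1})$. \qed

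\subsection{Proof of Proposition~\ref{prop:minimax} (Minimax optimality)}\label{app:minimax}

Take $y=0$, $\theta=(1,\dots,1)$ and $\cY=\{0,x\}$, where $x$ is a uniformly random set of size $\ell$. Every call returns $0$ until one of them frees all of $x$. Fix the random bits of the algorithm, and consider the $K$ free sets that it uses when all answers are $0$. Each contains $x$ with probability at most $p_b$. The output is therefore $x$ with probability at most $Kp_b$, and this bound holds for some fixed $x$ by averaging.

For LNS, the edge probability is at least $p_b$. Theorem~\ref{thm:rate} gives a fraction at least $1-e^{-Kp_b}\ge(1-1/e)\min\{1,Kp_b\}$. \qed

\subsection{Proof of Theorem~\ref{thm:pert} (Local and global perturbed losses)}\label{app:pert}

Apply $p\,g\le\EE_F\,g_F\le g$ at the scores $\theta+\varepsilon Z$ and take expectations over $Z$.

For sharpness, take the pair $(\theta,y)$ that gives equality in Theorem~\ref{thm:rate}. For every $F$ and $t>0$,
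\[
|g_F(t\theta+\varepsilon Z;y)-t\,g_F(\theta;y)|\le\varepsilon\|Z\|_1 .
\]
Hence $\Lp_\nu(t\theta;y)/\Lp(t\theta;y)\to p$ as $t\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ent} (Pseudolikelihood bounds the likelihood)}\label{app:ent}

We first state Theorem~\ref{thm:rate} in dual form.

\begin{lemma}[Thinning a solution]\label{lem:thin}
Suppose that $0\in\cY$ and that $\nu$ is admissible. For every $x\in\cY$, there is a random pair $(F,X')$ such that
\[
F\sim\nu_0,\qquad X'\in\cY,\qquad X'\subseteq F\cap x,\qquad\EE X'=p(\nu)\,x .
\]
\end{lemma}

\begin{proof}
The means attainable under the first three conditions form the compact convex set
\[
C=\sum_F\nu_0(F)\,\conv\{z\in\cY:z\subseteq F\cap x\},
\]
whose support function is $\theta\mapsto\EE\,g_{F\cap x}(\theta;0)$. Given $\theta$, let $\theta'$ agree with $\theta$ on $x$ and equal $-\|\theta\|_1-1$ elsewhere. Every $z\not\subseteq x$ has negative score under $\theta'$, so $g_{F\cap x}(\theta;0)=g_F(\theta';0)$. By Theorem~\ref{thm:rate},
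\[
\EE\,g_{F\cap x}(\theta;0)\ge p(\nu)\,g(\theta';0)\ge\ip{\theta}{p(\nu)\,x}.
\]
No hyperplane strictly separates $p(\nu)x$ from $C$, so $p(\nu)x\in C$.
\end{proof}

\paragraph{The coupling.}
Assume $y=0$ and, after rescaling $\theta$, $\gamma=1$. Take three independent random objects:
\begin{itemize}
\item a solution $X\in\cY$ with $\PP(X=x)\propto e^{\ip{\theta}{x}}$;
\item a free set $F\sim\nu_0$;
\item a set $U$ containing each coordinate independently with probability $1/e$.
\end{itemize}
Intersecting the free sets of $\nu$ with $U$ defines an admissible scheme $\nu'$, with $\rho:=p(\nu')\ge e^{-\ell}p$. Given $(X,F,U)$, draw $X'$ from the conditional law that Lemma~\ref{lem:thin} provides for the scheme $\nu'$, the solution $X$ and the free set $F\cap U$. Then
\[
X'\in\cY,\qquad X'\subseteq X\cap F\cap U,\qquad\EE[X'\mid X]=\rho X .
\]
The Gibbs variational principle, applied globally and then conditionally on $F$, gives
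\[
\Le(\theta;0)=\ip{\theta}{\EE X}+H(X),\qquad\Le_\nu(\theta;0)\ge\rho\ip{\theta}{\EE X}+H(X'\mid F).
\]
It thus suffices to prove $H(X'\mid F)\ge\rho H(X)$. Since $X$ and $F$ are independent, $I(X;X'\mid F)=H(X)-H(X\mid X',F)\ge I(X;X')$. Therefore
\begin{equation}\label{eq:split}
H(X'\mid F)\ge I(X;X')+H(X'\mid X,F).
\end{equation}

\paragraph{Information retained about $X$.}
Let $q_i=\PP(X_i=1\mid X_1,\dots,X_{i-1})$. Let $\xi_i$ equal $\log(1/q_i)$ if $X_i=1$ and $\log(1/(1-q_i))$ otherwise, so that $H(X)=\sum_i\EE\xi_i$. Given $X'$ and $X_1,\dots,X_{i-1}$, predict $X_i$ by the point mass at $1$ if $X'_i=1$, and by the Bernoulli law with parameter $q_i$ otherwise. Conditional entropy is at most the log loss of any predictor, so $H(X\mid X')\le\sum_i\EE[(1-X'_i)\xi_i]$. As $\xi_i$ is a function of $X$,
\[
I(X;X')\ge\sum_i\EE[X'_i\xi_i]=\rho\sum_i\EE[X_i\xi_i]=\rho\sum_i\EE\Big[q_i\log\frac1{q_i}\Big].
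\]
The inequality $(1-q)\log\frac1{1-q}\le q$ and the identity $\sum_i\EE q_i=\EE|X|$ give $H(X)\le\sum_i\EE[q_i\log(1/q_i)]+\EE|X|$. Hence
\begin{equation}\label{eq:info}
I(X;X')\ge\rho H(X)-\rho\,\EE|X| .
\end{equation}

\paragraph{Entropy supplied by $U$.}
For every $z\in\cY$,
\[
\PP(X'=z\mid X,F)\le\PP(z\subseteq U\mid X,F)=e^{-|z|}.
\]
It follows that $H(X'\mid X,F)\ge\EE|X'|=\rho\,\EE|X|$. Together with \eqref{eq:split} and \eqref{eq:info}, this gives $H(X'\mid F)\ge\rho H(X)$ and proves the lower bound.

\paragraph{Upper bounds.}
The inequality $\Le_\nu\le\Le$ follows from $\cY_F(y)\subseteq\cY$. For each $F$, the log-sum-exp in the loss differs from $g_F$ by at most $\gamma d\log2$. Scaling the extremal scores of Theorem~\ref{thm:rate}, as in Appendix~\ref{app:pert}, therefore makes $\Le_\nu/\Le$ tend to $p$. \qed

\subsection{Proof of Theorem~\ref{thm:sep} (Separation of the two regularizers)}\label{app:sep}

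Let $r=\lfloor(\ell-1)/8\rfloor$ be large. The construction uses a sparse family of intermediate solutions. They keep all edges short but carry almost no Gibbs weight.

\paragraph{A sparse family.}
We claim that there is a family $\cB$ of $r$-subsets of $[4r]$ with $|\cB|\le32r^2\binom{4r}{r}/\binom{2r}{r}$ and
\begin{equation}\label{eq:half}
\max_{b\in\cB}\ip{w}{b}\ \ge\ \frac12\max_{|a|=2r}\ip{w}{a}\qquad\text{for all }w\in\RR^{4r}.
\end{equation}
Let $m=\binom{2r}{r}$, and put each $r$-set in $\cB$ independently with probability $16r^2/m$. For a $2r$-set $a$ and a vector $w$, consider
\[
\mathcal H_{a,w}=\{b\subset a:\ |b|=r,\ \ip{w}{b-a/2}\ge0\}.
\]
This family contains at least one of $b$ and $a\setminus b$ for every $r$-set $b\subset a$, so it has at least $m/2$ members. It misses $\cB$ with probability at most $e^{-8r^2}$. Homogeneous halfspaces in $\RR^{2r}$ have VC dimension $2r$. By the Sauer--Shelah lemma, each $a$ gives at most $(m+1)^{2r}\le2^{4r^2}$ distinct families, so there are at most $2^{8r^2}$ in total. Thus \eqref{eq:half} fails with probability at most $(2/e)^{8r^2}<1/2$. By Markov's inequality, the size bound fails with probability at most $1/2$. This proves the claim.

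Give a subset $a\subseteq[4r]$ the weight $t^{|a|}$, where $t=\binom{4r}{2r}^{-1/(2r)}$. The empty set has weight $1$, and the $2r$-sets have total weight $1$. Using $\binom{4r}{r}\le(256/27)^r$ and $\binom{2n}{n}\ge4^n/(2n+1)$, the total weight of $\cB$ satisfies
\[
\eta:=|\cB|\,t^r\le32r^2(2r+1)\sqrt{4r+1}\,(16/27)^r\le e^{-r/2}
\]
for large $r$, because $\log(27/16)>1/2$.

\paragraph{The feasible set.}
Let $N=\lceil e^{r/8}\rceil$, and read indices modulo $N$. A solution consists of bits $\sigma_1,\dots,\sigma_N$ and blocks $a_1,\dots,a_N\in\{0,1\}^{4r}$. It is feasible if, for each $j$, one of the following holds:
\[
a_j\in\cB,\qquad\text{or}\qquad a_j=\emptyset\ \text{ and }\ \sigma_j=0,\qquad\text{or}\qquad|a_j|=2r\ \text{ and }\ \sigma_{j+1}=1 .
\]

\paragraph{Edge length.}
Fix a linear objective. Once the bits are fixed, the blocks can be optimized separately. Let $v_j$ be the best score of block $j$ within $\cB$, and $v'_j$ its best score among $2r$-sets. By \eqref{eq:half}, $v'_j\le2v_j$, so at most one of $-v_j$ and $v'_j-v_j$ is positive. The optimal score of block $j$ is therefore
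\[
v_j+(1-\sigma_j)(-v_j)_++\sigma_{j+1}(v'_j-v_j)_+ .
\]
The optimal total score is thus an affine function of $\sigma$, and the optimal bit vectors form a subcube.

Suppose that the objective has exactly two maximizers. If they have the same bits, they differ in a single block, since the optimal block choices form a product set. Otherwise, they differ in exactly one bit $\sigma_j$, and each of the two bit vectors has a unique optimal completion. Only the constraints on $a_{j-1}$ and $a_j$ involve $\sigma_j$, so all other blocks agree. Every edge therefore has length at most $8r+1\le\ell$.

\paragraph{The two losses.}
Let $y=0$, which is feasible. Let $\theta$ equal $0$ on the bits and $\gamma\log t$ on the block coordinates. Summing the weights of the allowed values of block $j$ gives the transfer matrix
\[
\begin{pmatrix}1+\eta&2+\eta\\ \eta&1+\eta\end{pmatrix},
\]
with rows indexed by $\sigma_j$ and columns by $\sigma_{j+1}$. Its determinant is $1$, so its eigenvalues are $e^{\pm u}$ with $\cosh u=1+\eta$ and $0\le u\le\sqrt{2\eta}$. The total weight of $\cY$ is $2\cosh(Nu)\ge2$. Hence $\Le(\theta;0)\ge\gamma\log2$.

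If a solution has no block in $\cB$, then $\sigma_j=1$ forces $\sigma_{j+1}=1$, so all its bits are equal. When they are all $0$, the solution is $y$. The solutions of this kind with all bits equal to $1$ have total weight $1$, and each lies in $\cY_F(0)$ with probability at most $\alpha^N$. For large $r$ we have $Nu\le1$, so all remaining solutions have total weight
\[
2\cosh(Nu)-2\le2N^2u^2\le4N^2\eta\le16e^{-r/4}.
\]
Using $\log(1+s)\le s$, we obtain
\[
\frac{\Le_\nu(\theta;0)}{\Le(\theta;0)}\le\frac{\alpha^N+16e^{-r/4}}{\log2}.
\]
Finally, $\ell\le8r+8$ and $\alpha\le1-e^{-\ell/100}$ give $\alpha^N\le\exp(-e^{0.045r-0.08})$. The ratio is therefore at most $e^{-\ell/100}$ for all large $\ell$. \qed

\subsection{Proof of Corollary~\ref{cor:pred} (Local losses control the global prediction)}\label{app:pred}

\begin{lemma}[Smoothness]\label{lem:smooth}
For $B$-regular noise, $\Phi(\theta)=\EE\max_{x\in\cY}\ip{\theta+\varepsilon Z}{x}$ is differentiable, and its gradient is Lipschitz in the Euclidean norm with constant $\beta=\ell B/\varepsilon$.
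\end{lemma}

\begin{proof}
The perturbed maximizer is almost surely unique, so $\nabla\Phi(\theta)=\EE\,\hat y(\theta+\varepsilon Z)$, as in \citet{berthet2020}. Fix $i$ and condition on the other noise coordinates. Almost surely, each nonempty set $\{x\in\cY:x_i=a\}$ with $a\in\{0,1\}$ has a unique maximizer $x^a$, which does not depend on the $i$th score. If one of these sets is empty, that score has no effect on the global maximizer. Otherwise, the maximizer switches from $x^0$ to $x^1$ at a single threshold. At the threshold these two are the only maximizers, so they form an edge.

Changing $\theta_i$ by $\delta$ crosses the threshold with probability at most $B|\delta|/\varepsilon$. Hence
\[
\|\nabla\Phi(\theta+\delta e_i)-\nabla\Phi(\theta)\|_1\le\beta|\delta| .
\]
This bound persists after convolving $\Phi$ with a smooth, compactly supported probability density. The resulting Hessian is symmetric with absolute column sums at most $\beta$, so its spectral norm is at most $\beta$. Since $\nabla\Phi$ is continuous, letting the density concentrate at $0$ proves the lemma.
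\end{proof}

Write $\hat y=\hat y(\theta)$ and $h=\|\hat y-y\|_1=\|\hat y-y\|_2^2$. Note that $\ip{\theta}{\hat y-y}\ge0$.

\paragraph{Perturbed loss.}
By Lemma~\ref{lem:smooth}, the convex conjugate $\Phi^*$ is $(1/\beta)$-strongly convex. Since $Z$ is centered, $\Phi\ge\ip{\cdot}{x}$, and so $\Phi^*(x)\le0$, for every $x\in\cY$. The midpoint $\mu=(\hat y+y)/2$ thus satisfies $\Phi^*(\mu)\le-h/(8\beta)$. Therefore
\[
\Lp(\theta;y)=\Phi(\theta)-\ip{\theta}{y}\ge\ip{\theta}{\mu-y}-\Phi^*(\mu)\ge\frac{h}{8\beta},
\]
and Theorem~\ref{thm:pert} gives the claim.

\paragraph{Entropic loss.}
Assume $y=0$. Apply Lemma~\ref{lem:thin} to $\hat y$ and the $2^{-1/\ell}$-uniform scheme, whose edge probability is $1/2$. The resulting $X'$ has mean $\hat y/2$ and satisfies $\PP(X'=z)\le2^{-|z|/\ell}$. Hence $H(X')\ge h\log2/(2\ell)\ge h/(3\ell)$. The Gibbs variational principle gives $\Le(\theta;0)\ge\gamma h/(3\ell)$, and Theorem~\ref{thm:ent} gives the claim. \qed

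\subsection{Proof of Theorem~\ref{thm:K} (From local to global training)}\label{app:K}

Put $\rho_K=1-(1-p)^K$ and $L=\Lp(\cdot\,;y)$. Theorem~\ref{thm:rate}, applied conditionally on $Z$, gives $\EE\ip{\theta+\varepsilon Z}{G_K}\ge\rho_KL(\theta)$. Since $y+G_K$ is feasible, every $\theta'$ satisfies
\begin{equation}\label{eq:sub}
L(\theta')\ge\EE\ip{\theta'+\varepsilon Z}{G_K}\ge\rho_KL(\theta)+\ip{\EE G_K}{\theta'-\theta}.
\end{equation}

\paragraph{Part (i).}
By Lemma~\ref{lem:smooth}, $L(\theta')\le L(\theta)+\ip{\nabla L(\theta)}{\theta'-\theta}+\frac\beta2\|\theta'-\theta\|_2^2$. Let $v=\EE G_K-\nabla L(\theta)$ and take $\theta'=\theta+v/\beta$. Comparing with \eqref{eq:sub} gives $\|v\|_2^2/(2\beta)\le(1-\rho_K)L(\theta)$, as required.

\paragraph{Part (ii).}
Let $w^\star$ minimize $\mathcal R$ on $\mathcal W$, and let $w_t$ and $v_t$ be the iterate and the direction at step $t$. Applying \eqref{eq:sub} with $\theta=Aw_t$ and $\theta'=Aw^\star$, and averaging over the example, gives
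\[
\rho_K\,\EE\,\mathcal R(w_t)\le\mathcal R(w^\star)+\EE\ip{v_t}{w_t-w^\star}.
\]
For any sequence of directions, projected descent with step size $\tau$ satisfies
\[
\sum_{t=1}^T\ip{v_t}{w_t-w^\star}\le\frac{\Delta^2}{2\tau}+\frac\tau2\sum_{t=1}^T\|v_t\|_2^2
\]
\citep{zinkevich2003}. Here $\|v_t\|_2^2\le R^2d$, so the right-hand side is at most $\Delta R\sqrt{dT}$ for the stated step size. Averaging over $t$ and using the convexity of $\mathcal R$ completes the proof. \qed

\end{document}
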